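# When Does Regularized Dual Averaging Forget a Label? Sensitivity Bounds for Stochastic Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two runs of the regularized dual averaging (RDA) method on the same i.i.d. stream of least-squares examples, with features of norm at most $R$ in $\mathbb R^n$, where a single label differs between the runs. Proximal stochastic gradient descent with stepsize at most $2/R^2$ never enlarges the resulting gap. We show that RDA can, and determine by how much.

For every convex regularizer, the total mean-square influence of the label is at most exponential in $\sum_t R^4/\beta_t^2$, where $\beta_t$ is the input sequence of the method and only steps with $\beta_t\le nR^2$ count. If $\beta_t\ge R^2$ and $\beta_t/t$ is nonincreasing, nonnegative least squares attains this growth, up to absolute constants in the exponent and the cutoff. The standard choice $\beta_t=\gamma\sqrt t$ is therefore critical. For $\gamma\ge25R^2$, its worst-case influence over $T$ steps in unrestricted dimension is $T^{\Theta(R^4/\gamma^2)}$, also under $\ell_1$-regularization.

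With a constant sequence, the runs merge almost surely if $\beta>nR^2/2$. If $R^2\le\beta\le cnR^2$ for a small absolute constant $c$, there is a nonnegative least-squares problem on which an arbitrarily small change keeps them apart for a constant expected fraction of all iterations.

## 1 Introduction

An online algorithm sees each example once, and a recording error in that example survives only through the state of the algorithm. For the RDA method of Xiao [1], which extends Nesterov's dual averaging [2], this state is the sum of all past gradients. Under $\ell_1$-regularization, the sum keeps changing in coordinates whose weights are zero. This hidden memory is what produces sparse iterates.

The experiments in [1] also found that the test error of the last RDA iterate varies little when the data are reordered. This suggests a basic question: does the hidden memory damp a small error in the data, or can it amplify the error? We answer this question for least squares. We first describe the setting and the quantity to be bounded.

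### 1.1 Regularized stochastic least squares

The problem is
$$
\operatorname*{minimize}_{w\in\mathbb R^n}\quad \mathbf E\,\tfrac12(y-w^Tx)^2+\Psi(w),
$$
where $\Psi$ is closed and convex, with convexity parameter $\sigma\ge0$. The examples $(x_t,y_t)$ are i.i.d., and $\|x_t\|\le R$ in the Euclidean norm. The matrix $H=\mathbf E\,xx^T$ may be singular.

### 1.2 Influence of one label

Fix an index $k$ and a number $\varepsilon\ne0$. Let $w_t$ be the iterates on the original stream, and $w_t'$ the iterates when $y_k$ is replaced by $y_k+\varepsilon$. We define the gap and the *total influence* by
$$
u_t=w'_{t+1}-w_{t+1},\qquad D_T=\frac{R^2}{\varepsilon^2}\sum_{t=k}^T\mathbf E\|u_t\|^2 .
$$
If $D_\infty<\infty$, then $u_t\to0$ almost surely, and the label is forgotten.

The natural benchmark is FOBOS [3], the proximal stochastic gradient method. With stepsize $1/\beta\le2/R^2$, each of its updates is nonexpansive [4]. Hence $\|u_t\|\le R|\varepsilon|/\beta$ forever, and $D_T\le TR^4/\beta^2$. We will see that RDA can be exponential in this same quantity.

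## 2 Two runs of the RDA method

**Algorithm 1** (RDA [1] for least squares)

**Input:** a closed function $h$, strongly convex with modulus 1 in the Euclidean norm, and a nondecreasing sequence $\beta_t\ge0$ with $b_t:=\beta_t+\sigma t>0$.

**Initialize:** $s_0=0$ and $w_1=\arg\min h$.

**For** $t=1,2,\dots$:

1. Set $s_t=s_{t-1}+(y_t-w_t^Tx_t)x_t$.
2. Set $w_{t+1}=\arg\min_w\{-\langle s_t,w\rangle+t\Psi(w)+\beta_th(w)\}$.

Here $-s_t/t$ is the dual average. Write $a_\pm=\max\{\pm a,0\}$, coordinatewise for vectors. Our lower bounds use two examples, both with $h(w)=\frac12\|w\|^2$.

- *Nonnegativity constraints.* If $\Psi$ is the indicator function of $\mathbb R^n_+$, then $w_{t+1}=(s_t)_+/\beta_t$.
- *$\ell_1$-regularization.* If $\Psi(w)=\lambda\|w\|_1$, then $w_{t+1}=\big((s_t-\lambda t\mathbf 1)_+-(s_t+\lambda t\mathbf 1)_-\big)/\beta_t$.

Let $\delta_t=s_t'-s_t$. Since $s_t$ is a subgradient of the $b_t$-strongly convex function $t\Psi+\beta_th$ at $w_{t+1}$, for $t\ge k$ we have
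$$
\delta_k=\varepsilon x_k,\qquad \delta_{t+1}=\delta_t-x_{t+1}x_{t+1}^Tu_t,\qquad \langle u_t,\delta_t\rangle\ge b_t\|u_t\|^2. \tag{1}
$$
In particular,
$$
b_t\|u_t\|\le\|\delta_t\|,\qquad \|\delta_{t+1}\|\le(1+R^2/b_t)\|\delta_t\|. \tag{2}
$$
For $\beta_t=\gamma\sqrt t$, this only gives $D_T\le e^{O(\sqrt T)}$.

## 3 Sensitivity bounds and forgetting rates

The relevant sum is of second order in $1/b_t$ and has a cutoff that depends on the dimension. For $\theta>0$, define
$$
S_T(\theta)=\sum_{k\le t\le T,\ \ b_t\le\theta nR^2}\frac{R^4}{b_t^2}.
$$

**Theorem 1.** *In the setting of Sections 1 and 2, for every $\Psi$, every $h$ and all $T,t\ge k$,*
$$
D_T\le3\exp\big(2S_T(1)\big), \tag{3}
$$
$$
\mathbf E\|u_t\|^2\le\varepsilon^2\Big(\frac{R^2}{b_t^2}+\frac1{2b_t}\Big)\exp\Big(2\sum_{\tau=k}^{t-1}\frac{R^4}{b_\tau^2}\Big). \tag{4}
$$

Neither bound involves the conditioning of $H$. In the next three theorems, $c\in(0,1)$ is an absolute constant.

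**Theorem 2.** *Let $\Psi$ be the indicator function of $\mathbb R^n_+$, let $h=\frac12\|\cdot\|^2$, and let $k=1$. For every $n$ and $R$ there is a finitely supported distribution, with $\|x\|\le R$ and $y\in\{-1,0,1\}$, such that the following holds. If $\beta_1\ge R^2$ and $\beta_t/t$ is nonincreasing, then for every $T$ and all sufficiently small $\varepsilon\neq0$,*
$$
D_T\ge c\big(\exp(cS_T(c))-1\big).
$$

Here are the consequences for concrete sequences, with $\gamma\ge R^2$.

- *The square-root sequence.* For $\beta_t=\gamma\sqrt t$, put $M=\min\{T,n^2\}$. Up to absolute constant factors, the worst case of $1+D_T$ lies between $M^{cR^4/\gamma^2}$ and $M^{2R^4/\gamma^2}$. Moreover, (4) gives $\mathbf E\|u_t\|^2=O(\varepsilon^2t^{2R^4/\gamma^2-1/2})$. So for $\gamma>2R^2$, the last iterate forgets at a rate independent of the dimension and the regularizer.
- *Slower sequences.* For $\beta_t=\gamma t^a$ with $0\le a<1/2$, the worst case in dimension $n\ge\beta_T/(cR^2)$ is $\exp(\Theta(T^{1-2a}))$.
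- *Faster sequences.* If $a>1/2$ or $\sigma>0$, then $D_T$ is bounded uniformly in $T$ and $n$.

For constant sequences, the cutoff decides whether the label is forgotten at all.

**Theorem 3.** *Let $\beta_t=\beta$ for all $t$.*

*(a) If $\beta>nR^2/2$, then $D_\infty\le nR^2/(2\beta-nR^2)$ for every $\Psi$ and $h$. Hence $u_t\to0$ almost surely.*

*(b) If $R^2\le\beta\le cnR^2$, then on the problem of Theorem 2 we have $\mathbf E\|w_t\|^2\le1/\beta$ for all $t$, and for every $\varepsilon\ne0$,*
$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf P\Big(\|u_t\|\ge\frac1{40\sqrt\beta}\Big)\ge\frac38 .
$$

Thus the gap reaches the scale of the iterates themselves, however small $\varepsilon$ is. This happens at arbitrarily small stepsizes $1/\beta$, provided the dimension is large enough.

Polynomial growth also occurs for the $\ell_1$-RDA method of [1] with its standard sequence.

**Theorem 4.** *Let $\Psi=\lambda\|\cdot\|_1$ with $\lambda>0$, let $h=\frac12\|\cdot\|^2$, and let $\beta_t=\gamma\sqrt t$ with fixed $\gamma\ge25R^2$. For every sufficiently large $T$ there are a finitely supported distribution with $\|x\|\le R$ in dimension $O(\sqrt T)$, an index $k\le T$, and an $\varepsilon\ne0$ such that $D_T\ge T^{cR^4/\gamma^2}$.*

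The lower bounds are worst-case statements, and our constant $c$ is very small. The problem in Theorems 2 and 3 is degenerate: $H$ is singular, and most coordinates of the unperturbed run sit exactly at the threshold. We do not prove Theorem 3(b) for $\ell_1$-regularization.

## 4 Related work

The closest earlier work is that of Flammarion and Bach [5], who prove an $O(1/t)$ rate for constant-step dual averaging on composite least squares. The idea of comparing two dual sequences in the inverse-Hessian norm is theirs, and Theorem 3(a) is essentially an application of it. For our question, that argument needs $b_t>nR^2/2$. Theorem 1 covers the remaining range by using a norm that changes with $b_t$. Theorem 3(b) shows that the dimension factor belongs to the method and cannot be removed by a better proof.

Hardt, Recht and Singer [4] derive the stability of stochastic gradient methods from nonexpansiveness. Mirror descent steps can be expansive [6], and Vansover-Hager et al. [7] give an exponential separation between mirror descent and gradient descent in sensitivity to initialization. For accelerated gradient descent, instability is polynomial on quadratics and can be exponential on general smooth convex functions [8]. Our setting is more restrictive, with quadratic losses and independent examples. Theorem 1 rules out the first-order growth allowed by (2), and Theorem 2 identifies the second-order growth that remains. We know of no earlier bound of either kind for dual averaging.

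Lee and Wright [9] and Duchi and Ruan [10] study identification and asymptotics of dual averaging in a fixed dimension. Chao and Cheng [11] let a constant stepsize tend to zero, also in a fixed dimension. The stepsizes in these limits eventually fall below our cutoff, so the amplification does not appear.

Our construction draws on two ideas from dynamical systems. Random switching between stable systems can be unstable [12], and an invariant subspace can lose stability in its transverse directions [13].

## 5 Proof of the upper bounds

Put $\mu_t=2R^4/b_t$ and $Q_t=(I+H/\mu_t)^{-1}$, and write $\|\delta\|_Q^2=\delta^TQ\delta$. Then $Q_{t+1}\preceq Q_t\preceq I$ and $HQ_t=\mu_t(I-Q_t)$.

Let $\mathbf E_t$ denote expectation given the first $t$ examples. Dropping the index $t$ and writing $x=x_{t+1}$, we get from (1)
$$
\mathbf E_t\|\delta_{t+1}\|_Q^2=\|\delta\|_Q^2-2\mu\langle u,\delta\rangle+2\mu\langle u,Q\delta\rangle+\mathbf E_t\big[(x^TQx)(x^Tu)^2\big].
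$$
The second term on the right is at most $-4R^4\|u\|^2$, by (1). The fourth is at most $R^4\|u\|^2$. The third is at most
$$
\mu b\|u\|^2+\frac\mu b\|Q\delta\|^2\le2R^4\|u\|^2+\frac{2R^4}{b^2}\|\delta\|_Q^2 .
$$
Therefore
$$
\mathbf E_t\|\delta_{t+1}\|^2_{Q_{t+1}}+R^4\|u_t\|^2\le\Big(1+\frac{2R^4}{b_t^2}\Big)\|\delta_t\|_{Q_t}^2 . \tag{5}
$$
By induction,
$$
\mathbf E\|\delta_t\|_{Q_t}^2+R^4\sum_{\tau=k}^{t-1}\mathbf E\|u_\tau\|^2\le R^2\varepsilon^2\prod_{\tau=k}^{t-1}\Big(1+\frac{2R^4}{b_\tau^2}\Big). \tag{6}
$$
Together with (2) and $Q_t^{-1}\preceq(1+b_t/(2R^2))I$, this gives (4).

To obtain the cutoff, repeat the expansion with the pseudoinverse $H^\dagger$ in place of $Q$. Almost surely $\delta_t$ lies in the range of $H$, and $\mathbf E\,x^TH^\dagger x\le n$. Hence
$$
\mathbf E_t\|\delta_{t+1}\|_{H^\dagger}^2\le\|\delta_t\|_{H^\dagger}^2-(2b_t-nR^2)\|u_t\|^2 .
$$
Summing gives
$$
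\sum_{t=k}^T(2b_t-nR^2)\,\mathbf E\|u_t\|^2\le n\varepsilon^2, \tag{7}
$$
which proves Theorem 3(a).

Now split $D_T=D'+D''$, where $D'$ collects the initial steps, those with $b_t\le nR^2$. Inequality (6) gives $D'\le e^{2S_T(1)}$, and (7) gives $D''\le1+D'$. This proves (3). ∎

## 6 An unstable least-squares problem

Multiplying the features and $\lambda$ by $\alpha$, and $\beta_t$ by $\alpha^2$, divides the iterates by $\alpha$ and preserves our statements. We may therefore take $R=2$. Throughout this section, $\beta_t\ge4$ and $\beta_t/t$ is nonincreasing.

We use an absolute constant $\kappa\le10^{-3}$, to be chosen small enough below, and put $\eta_t=\kappa^2/\beta_t$. The letter $C$ denotes absolute constants independent of $\kappa$.

### 6.1 The construction

Take $2d+4$ coordinate vectors, named $e_1,\dots,e_4$ and $e_{i,\pm1}$ for $1\le i\le d$. For $\xi\in\{\pm1\}^d$, set
$$
x_A=e_1+e_2-\sqrt2e_3,\qquad x_B(\xi)=e_1-e_2-2e_4+\frac2{\sqrt d}\sum_{i=1}^de_{i,\xi_i}.
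$$
There are two equally likely types of examples:

- *Type A:* $x=x_A$, and $y$ is a uniform random sign.
- *Type B:* $x=\kappa x_B(\xi)$ with $\xi$ uniform, and $y=0$.

Every $s_t$ has the form
$$
s=q\,x_A+m(e_1-e_2-2e_4)+\frac1{\sqrt d}\sum_{i,\pm}(m\pm v_i)e_{i,\pm1},\qquad q,m\in\mathbb R,\quad v\in\mathbb R^d.
$$
Substituting $w_{t+1}=(s_t)_+/\beta_t$ into Algorithm 1 gives the transition from time $t$ to $t+1$. Type A changes only $q$:
$$
q\leftarrow(1-2/\beta_t)q+y-(|m|-|q|)_+/\beta_t. \tag{8}
$$
Type B changes only $m$ and $v$:
$$
m\leftarrow m-\eta_tr,\qquad v\leftarrow v-\eta_tr\xi,\qquad r=pm-4m_-+\frac2d\sum_i(m+\xi_iv_i)_+. \tag{9}
$$
Here $pm=(q+m)_+-(q-m)_+$. So $p\in[0,2]$, with $p=2$ when $q>|m|$ and $p=0$ when $q<-|m|$.

The mechanism can be read from (9). The positive parts turn the size of $v$ into a bias in the residual $r$, and $m$ moves to cancel this bias. But label noise keeps switching $p$, and no value of $m$ cancels the bias in both positions. Thus $v$ keeps receiving nearly centered kicks proportional to its own size.

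The unperturbed run has state $(q_t,0,0)$. Induction using (8) gives
$$
\mathbf E\,q_t^2\le\beta_t/2,\qquad\text{so}\qquad\mathbf E\|w_{t+1}\|^2=2\,\mathbf Eq_t^2/\beta_t^2\le1/\beta_t. \tag{10}
$$

*From now on we condition on example $k$ being of type B.* The bound (10) still holds. Write the perturbed state as $(q_t',m_t,v_t)$, so that $m_k=\kappa\varepsilon$ and $v_k=\kappa\varepsilon\xi$. Let $\bar r_t$ be the mean of $r$ over $\xi$ in this state, and put
$$
N_t=\|v_t\|_1/d,\qquad U_t=\beta_t\|u_t\|,\qquad Z_t=\bar r_t^{\,2}/N_t^2 .
$$

### 6.2 Three lemmas

**Lemma 1.** *For $t\ge k$ we have $N_t>0$ and $|m_t|\le N_t$, and $|r|\le6N_t$ for every $\xi$. Moreover, $N_t\le2U_t$ and $|q_t'-q_t|\le2U_t$.*

*Proof.* Initially $|m|=N>0$. If $|m|\le N$, then checking the two signs of $m$ in (9) gives $|r|\le6N$. A step therefore changes $m$ and $N$ by at most $\Delta=\eta_t|r|\le N/4$.

If $|m|\le N/2$, the inequality $|m|\le N$ clearly survives. If $|m|>N/2$, then $rm\ge0$. This is immediate for $m>0$, and for $m<-N/2$ we have $r\le-4|m|+2N<0$. So $|m|$ decreases by exactly $\Delta$, and the inequality again survives.

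Coordinate $e_4$ gives $U\ge2m_-$, and the last $2d$ coordinates give
$$
U\ge\frac1d\sum_i(m+|v_i|)_+\ge N-m_- .
$$
Hence $N\le2U$. Finally, $\beta_tx_A^Tu_t=2(q'-q)+(|m|-|q'|)_+$ and $\|x_A\|=2$, so $2|q'-q|\le2U+N\le4U$. ∎

The next lemma shows that the residual cannot stay small while the runs are close.

**Lemma 2.** *Suppose $t\ge22\beta_t$ and $t_0:=t-\lceil10\beta_t\rceil\ge k$. On the event*
$$
\mathcal E_t=\big\{|q_{t_0}|\le2\sqrt{\beta_t},\ \ U_{t_0}\le\sqrt{\beta_t}/40\big\},
$$
*we have $N_t\le\sqrt{\beta_t}/10$ and $\mathbf E_{t_0}Z_t\ge10^{-5}$.*

*Proof.* Write $\beta=\beta_t$ and $N=N_{t_0}$. The window from $t_0$ to $t$ has at most $11\beta\le t/2$ steps, so $\beta_j\in[\beta/2,\beta]$ throughout it. Lemma 1 gives $N\le\sqrt\beta/20$ and $|q'_{t_0}|\le3\sqrt\beta$.

Each step has size $\Delta_j\le12\kappa^2N_j/\beta$. Hence, throughout the window,
$$
|m_j|\le N_j\le2N\le\sqrt\beta/10,\qquad\sum_j\Delta_j\le264\kappa^2N\le N/200 .
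$$

For $p\in\{0,2\}$, the mean residual is
$$
\bar r^{(p)}=pm-4m_-+\frac1d\sum_i\big[(m+v_i)_++(m-v_i)_+\big].
$$
At time $t_0$, one of these two values has magnitude at least $N/10$. Indeed, if $|m|\le N/10$, then $\bar r^{(0)}\ge N-5|m|\ge N/2$. Otherwise the two values differ by more than $N/5$.

Fix such a $p$. A step changes $\bar r^{(p)}$ by at most $10\Delta_j$, so at time $t$ its magnitude is at least $N/20\ge N_t/40$. It remains to show that the switch is then in position $p$ with constant probability.

Let $J$ be the set of type A steps in the window. With probability at least $1/2$, we have $|J|\ge5\beta$. Condition on such a $J$ and unroll (8):
$$
q_t'=a\,q'_{t_0}+\sum_{j\in J}a_jy_{j+1}-\sum_{j\in J}\frac{a_j}{\beta_j}(|m_j|-|q'_j|)_+ . \tag{11}
$$
Here $a_j=\prod_{i\in J,\,i>j}(1-2/\beta_i)$ and $a=\prod_{i\in J}(1-2/\beta_i)\le e^{-10}$. Telescoping gives
$$
\sum_{j\in J}\frac{2a_j}{\beta_j}=1-a,\qquad\sum_{j\in J}a_j^2\big(1-(1-2/\beta_j)^2\big)=1-a^2 . \tag{12}
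$$
So the last sum in (11) is at most $\sqrt\beta/20$, and $\sum_ja_j^2\ge\beta/9$.

The fourth moment of a weighted sum of independent signs is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each of the two events $\pm\sum_ja_jy_{j+1}\ge\sqrt\beta/6$ has probability at least $3/32$. On that event,
$$
\pm q'_t\ge\big(\tfrac16-\tfrac1{20}-3e^{-10}\big)\sqrt\beta>|m_t|.
$$
Thus position $p$ has probability at least $3/64$, and $\mathbf E_{t_0}Z_t\ge3/(64\cdot1600)>10^{-5}$. ∎

To turn residuals into growth, we use a smoothed $\ell_1$-norm of Luxemburg type. For $v\ne0$, let $V(v)$ be the unique positive solution of
$$
\Phi(v,V)=2V,\qquad\text{where}\quad\Phi(v,\theta)=\frac1d\sum_i\sqrt{\theta^2+v_i^2}.
$$
It exists because $\Phi(v,0)>0$ and $\partial_\theta\Phi\in[0,1]$. Put $V_t=V(v_t)$. Then $N_t/2\le V_t\le N_t$ and $V_k=\kappa|\varepsilon|/\sqrt3$.

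**Lemma 3.** *If $\beta_t\le\kappa^3d$, then $\Lambda_t=\ln(V_{t+1}/V_t)$ satisfies*
$$
\mathbf E_t\Lambda_t\ge\eta_t^2\big(Z_t/2400-C\kappa\big),\qquad\mathbf E_t\Lambda_t^2\le C\kappa\eta_t^2 .
$$

*Proof.* Only type B steps matter, so we condition on one and halve the result at the end. By homogeneity, take $V_t=1$, so that $1\le N\le2$. The new vector is $v^+=v-\zeta\xi$, where $\zeta=\eta r$ and $|\zeta|\le12\eta$. The hypothesis gives $1/d\le\kappa\eta$. Also $\eta\le\kappa$ and $d^{-1/2}\le\kappa$.

Let $\varphi(z)=\sqrt{1+z^2}$ and $X=\Phi(v^+,1)-2$. Then $|X|\le|\zeta|$. At least half of the $v_i$ lie in $[-4,4]$, and $\varphi''\ge1/150$ on $[-5,5]$. Taylor's formula therefore gives
$$
X=-\zeta G+Y,\qquad G=\frac1d\sum_i\varphi'(v_i)\xi_i,\qquad\frac{\zeta^2}{600}\le Y\le\frac{\zeta^2}2 .
$$
Since $\mathbf EG^2\le1/d$, we have $\mathbf EX^2\le\mathbf E|X\zeta|\le C\kappa\eta^2$. By (9),
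$$
\mathbf E[r\xi_i]=\frac{(m+v_i)_+-(m-v_i)_+}d, \tag{13}
$$
so $|\mathbf E\,\zeta G|\le2\eta N/d\le4\kappa\eta^2$. Also $\mathbf EY\ge\eta^2\bar r^2/600\ge\eta^2Z_t/600$.

Put $V^+=V(v^+)$. The mean value theorem gives
$$
(2-\tilde\omega)(V^+-1)=X,\qquad\tilde\omega=\partial_\theta\Phi(v^+,\tilde\theta)\in[0,1],
$$
for some $\tilde\theta$ between $1$ and $V^+$. Hence $|V^+-1|\le|X|$ and $|\ln V^+|\le2|X|$, which proves the second claim.

The number $\omega=\partial_\theta\Phi(v,1)\in[0,1]$ does not depend on $\xi$. The function $\theta/\sqrt{\theta^2+z^2}$ is 2-Lipschitz in $(\theta,z)$ for $\theta\ge1/2$, so $|\tilde\omega-\omega|\le4|\zeta|$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$
\ln V^+\ge\frac X{2-\omega}-5|X\zeta|.
$$
The expectation of the right side is at least $\eta^2(Z_t/1200-C\kappa)$. ∎

### 6.3 Proof of Theorem 2

Take $c\le\kappa^3/16$. If no step has $\beta_t\le4cn$, there is nothing to prove. Otherwise $n\ge1/c$, and we take $d=\lfloor n/2\rfloor-2\ge n/4$. Lemma 3 then applies at every step counted in $S_T(c)$. Let these steps be $1,\dots,T_0$.

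By (2), $U_t\le2^t|\varepsilon|$. For small enough $\varepsilon$, the second condition in $\mathcal E_t$ therefore holds for all $t\le T$. By (10), the first has probability at least $7/8$.

Choose $\kappa$ small enough. Lemmas 2 and 3 then give an absolute constant $c_1\in(0,1)$ such that $\mathbf E\Lambda_t\ge c_1/\beta_t^2$ whenever $22\beta_t\le t\le T_0$. At the other steps $\mathbf E\Lambda_t\ge-C/\beta_t^2$, and
$$
\sum_{t:\,t<22\beta_t}\beta_t^{-2}\le22^2\sum_tt^{-2}\le C.
$$
Consequently,
$$
\mathbf E\ln(V_t/V_1)\ge c_1\sum_{j<t}\beta_j^{-2}-C\qquad(t\le T_0).
$$

Apply Jensen's inequality, use $\|u_t\|\ge V_t/(2\beta_t)$, and remove the conditioning on the first example at the cost of a factor $1/2$. For an absolute $c_2>0$,
$$
D_T\ge c_2\sum_{t\le T_0}\beta_t^{-2}\exp\Big(2c_1\sum_{j<t}\beta_j^{-2}\Big)\ge\frac{c_2}{4c_1}\Big[\exp\Big(2c_1\sum_{t\le T_0}\beta_t^{-2}\Big)-1\Big].
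$$
The last step telescopes, using $e^z-1\le2z$ on $[0,1]$. Decreasing $c$ finishes the proof. ∎

### 6.4 Proof of Theorem 3(b)

The bound on $\mathbf E\|w_t\|^2$ is (10). Let $\psi(z)=-\ln(1+\sqrt\beta e^{-z})$. Then $\psi\le0$, $0<\psi'<1$ and $|\psi''|\le1/4$. Moreover, $\psi'(\ln V_t)\ge1/2$ whenever $N_t\le\sqrt\beta$.

By Taylor's formula and Lemmas 2 and 3, for $t\ge22\beta$,
$$
\mathbf E\big[\psi(\ln V_{t+1})-\psi(\ln V_t)\big]\ge\eta^2\Big(\frac{10^{-5}}{4800}\,\mathbf P(\mathcal E_t)-C\kappa\Big).
$$
The partial sums of the left side are bounded above, since $\psi\le0$. For $\kappa$ small enough, the long-run average of $\mathbf P(\mathcal E_t)$ is therefore at most $1/8$.

The first condition in $\mathcal E_t$ fails with probability at most $1/8$. So the second fails with long-run average probability at least $3/4$. Its failure means $\|u_{t_0}\|>1/(40\sqrt\beta)$, and $t-t_0$ is constant. Removing the conditioning on the first example gives $3/8$. ∎

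### 6.5 Proof of Theorem 4

We add examples that cancel the $\ell_1$ threshold on average, and use (5) to control their fluctuations. Constants in $O(\cdot)$ may depend on $\gamma$.

Scaling $\lambda$, $\varepsilon$ and all labels by a common factor preserves $D_T$. So we may choose
$$
\lambda=T^{-0.7},\qquad\varepsilon=T^{0.1},\qquad k=\lceil T^{0.99}\rceil,\qquad d=\lceil\beta_T/\kappa^3\rceil,\qquad n=2d+4 .
$$
Since $\gamma\ge100$, we have $\Pi:=\prod_{t\le T}(1+32/\beta_t^2)=O(T^{0.01})$.

Give types A and B probabilities $1/2$ and $1/4$. With probability $1/4$, draw a type C example, $(x,y)=(\alpha\mathbf 1,4\lambda/\alpha)$. As $\alpha\to0$, its only effect is to add $4\lambda\mathbf 1$ to $s_t$. There are finitely many data sequences and the updates are continuous, so it suffices to prove the bound in this limit, with a slightly larger $c$.

Replace $s_t$ by $s_t-\lambda t\mathbf 1$. The process becomes Algorithm 1 for the regularizer $\lambda\|w\|_1-\lambda\mathbf 1^Tw$, with $x=0$ on type C, plus an extra input at each step. This input is $\nu_t=3\lambda\mathbf 1$ on type C and $\nu_t=-\lambda\mathbf 1$ otherwise. It has mean zero, and $\mathbf E\|\nu_t\|^2=3n\lambda^2$.

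*Step 1: removing the extra input.* Compare either run with its counterpart without $\nu_t$. Their difference starts from $\nu_1$ and obeys (1) with $\nu_{t+1}$ added. Since $\nu_{t+1}$ is centered, this adds at most $\frac12R^4\|u_t\|^2+3\mathbf E\|\nu_{t+1}\|^2$ to the right side of (5).

The total mean-square distance between the two is therefore $O(\Pi Tn\lambda^2)=O(T^{0.11})=o(\varepsilon^2)$. So deleting $\nu_t$ from both runs changes $\sqrt{D_T}$ by $o(1)$, and we delete it.

*Step 2: reduction to nonnegativity constraints.* Now $\beta_tw_{t+1}=(s_t)_+-(s_t+2\lambda t\mathbf 1)_-$. Before the perturbation, $m=0$ and $v=0$. A type A step maps $q$ to $(1-\chi/\beta_t)q+y$, where $\chi\in[2,4]$ depends only on $q$ and $t$. So $\mathbf Eq_k^2\le\beta_k/2$, as before.

Condition on example $k$ being of type B. Continue the two states from time $k$ by (8) and (9), with type C steps leaving them unchanged. Let $\mathcal G$ be the event that
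$$
|q_t|\le T^{0.28}\quad\text{and}\quad\|v_t\|/\sqrt d\le T^{0.15}\qquad\text{for all }k\le t\le T.
$$
On $\mathcal G$, Lemma 1 and (11)–(12), unrolled from time $k$, bound $|m_t|$ and $|q'_t-q_t|$ by $T^{0.15}$. Hence $U_t\le\|\delta_t\|=O(T^{0.15})$. All entries of both states are $O(T^{0.28})$, whereas $\lambda k\ge T^{0.29}$. So on $\mathcal G$, the continued runs coincide with those from Step 1.

We claim that $\mathbf P(\mathcal G^c)=O(T^{-0.06})$. For $q_t$, apply Chebyshev's inequality to $q_k$. Then apply Hoeffding's inequality and a union bound to the sums of signs in (11), whose variances are at most $\beta_T/2$ by (12).

For $v_t$, (13) shows that $\mathbf E[r\langle\xi,v\rangle]\ge0$. Hence
$$
\mathbf E_t\|v_{t+1}\|^2\le(1+36\eta_t^2)\|v_t\|^2. \tag{14}
$$
The maximal inequality for nonnegative supermartingales bounds the failure probability by $\Pi\varepsilon^2/T^{0.3}=O(T^{-0.09})$. This proves the claim.

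*Step 3: growth.* For the continued runs, Lemma 2 is unchanged and the drift in Lemma 3 is halved. For $2k\le t\le T$ we have $\mathbf P(\mathcal E_t)\ge7/8-o(1)$. As in Section 6.3, for $T/2\le t\le T$ the variable $W_t=\ln(V_t/V_k)$ satisfies
$$
\mathbf EW_t\ge c_3\gamma^{-2}\ln T-O(1),
$$
with $c_3>0$ absolute.

By (14), $\mathbf Ee^{2W_t}\le3\Pi$. Hence $\mathbf E[W_t1_{\mathcal G^c}]\le\sqrt{3\Pi\,\mathbf P(\mathcal G^c)}=o(1)$. Jensen's inequality applied to $W_t1_{\mathcal G}$ gives
$$
\mathbf E\big[e^{2W_t}1_{\mathcal G}\big]\ge\exp\big(2\mathbf E[W_t1_{\mathcal G}]\big)-1=\Omega\big(T^{2c_3/\gamma^2}\big).
$$
Finally, use $\|u_t\|\ge V_t/(2\beta_t)$, sum over $T/2\le t\le T$, and remove the conditioning at the cost of a factor $1/4$. This gives $D_T=\Omega(T^{2c_3/\gamma^2})$, and the theorem follows after decreasing $c$. ∎

## References

[1] L. Xiao. Dual averaging method for regularized stochastic learning and online optimization. *NIPS*, 2009. Extended version: *JMLR*, 11:2543–2596, 2010.

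[2] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.

[3] J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *JMLR*, 10, 2009.

[4] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[5] N. Flammarion and F. Bach. Stochastic composite least-squares regression with convergence rate O(1/n). *COLT*, 2017.

[6] H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

[7] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

[8] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

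[9] S. Lee and S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 13:1705–1744, 2012.

[10] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49:21–48, 2021.

[11] S.-K. Chao and G. Cheng. A generalization of regularized dual averaging and its dynamics. arXiv:1909.10072, 2019.

[12] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt. On the stability of planar randomly switched systems. *Annals of Applied Probability*, 24, 2014.

[13] E. Ott and J. C. Sommerer. Blowout bifurcations: The occurrence of riddled basins and on-off intermittency. *Physics Letters A*, 188, 1994.
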